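# On the Limits of Adaptive Influence Maximization under Limited Observation and Delayed Feedback

Claude

*Autonomous unpublished manuscript*

**Abstract.** Tong and Wang showed that the greedy policy for adaptive influence maximization has ratio $1-e^{-1/\alpha}$, where $\alpha$ is the regret ratio. They also proposed a limited observation model in which only prescribed edges are monitored. We establish limits for both settings on directed independent cascade networks.

Under limited observation, unless NP ⊆ BPP, the polynomial-time approximation threshold is exactly the reciprocal $\gamma$ of the full-adoption adaptivity gap. A policy that ignores all feedback comes arbitrarily close to it. We do not determine $\gamma$, which is known to be below $0.382$.

When one seed is placed every $d$ rounds, for any finite $d$, the regret-ratio bound can be raised by at most $O\big((\alpha-1)^2/\ln\frac1{\alpha-1}\big)$ as $\alpha\downarrow1$. Moreover, greedy can obtain less than $0.35$ of the optimum with regret ratio at most 5.

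## 1 Introduction

A cascade in a social network starts from a few seed users and spreads at random. Influence maximization asks for the seeds that reach the most users [1]. In the adaptive influence maximization (AIM) problem, each seed may be chosen using feedback from the earlier ones. With no feedback, and with complete feedback, an efficient policy obtains $1-1/e-\varepsilon$ of the corresponding optimum [1], [2]. This paper concerns what lies between.

**Model and Problem Formulation.** We use the Independent Cascade (IC) model on directed graphs. A policy selects $k$ seeds and is evaluated by the expected final number of active nodes. It is compared with the best policy under the same feedback model.

**General Feedback Models.** Tong and Wang [3] weaken complete feedback in two ways that we study here. In their $(k,d)$-model, a seed is due every $d$ rounds, even if the diffusion is still running. In their limited observation model [3, Example 1], the diffusion terminates after each seed, but only a given set of edges is visible. They note that informative seeds may then differ from influential ones, and leave this trade-off for future work.

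**The State-of-the-art.** The main theorem of [3] gives the ratio $1-e^{-1/\alpha}$ for greedy in the $(k,d)$-model. We know of no earlier example showing how sharp this is for $\alpha>1$. For limited observation, we know of no hardness beyond the factor $1-1/e$ inherited from the non-adaptive problem.

**This Paper.** Let $\gamma<0.382$ be the reciprocal of the full-adoption adaptivity gap [4]. We prove the following.

- Under limited observation, a non-adaptive polynomial-time policy has ratio $\gamma-\varepsilon$. No polynomial-time policy has ratio $\gamma+\varepsilon$ unless NP ⊆ BPP.
- For every finite $d$, the bound of [3] is sharp up to $o((\alpha-1)^2)$ as $\alpha\downarrow1$. At $\alpha=1.5$ it can be raised by at most $0.01$, and at $\alpha=2$ by at most $0.03$.
- For every finite $d$, there are instances with regret ratio at most 5 on which greedy has ratio below $0.35$.

**Road Map.** Sec. 2 discusses earlier work and Sec. 3 fixes definitions. Sec. 4 states and proves the theorems, and Sec. 5 evaluates the bounds. Secs. 6 and 7 give open questions and a summary. Two lemmas are proved in the supplementary material.

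## 2 Related Work

Golovin and Krause [2] introduced the Full Adoption and Myopic feedback models. They also proved strong hardness for general adaptive optimization without adaptive submodularity, but that result is not about IC networks. Under Myopic feedback, the ratio of greedy is at most $0.607$ by Peng and Chen [5] and at least $1-e^{-1/2}>0.393$ by D'Angelo *et al.* [6]. Yuan and Tang [7] study policies that decide how long to wait.

The full-adoption adaptivity gap was studied in [8], [9]. De Azevedo and Hennebelle [4] proved that it is at least $(3+\sqrt5)/2$, and at most $O(\log n/\log\log n)$ on $n$ nodes. They also showed that it equals the worst-case gap between a policy and independent sampling from its seed probabilities. Our identity $\gamma=\gamma_P$ below is a Poisson version of their result.

Several of our tools are borrowed. The concavity of Poisson rounding for coverage is due to Dughmi *et al.* [10]. Auxiliary nodes that act on many gadgets at once are in the spirit of [5]. Misleading greedy with geometrically shrinking sets is the standard device for coverage, used for AIM in [11]. The new ingredients are a noise layer that makes feedback readable only after a set cover is seeded, and a construction that misleads greedy while controlling its regret ratio.

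## 3 Preliminaries

### 3.1 IC Model and Feedback

**Definition 1 (IC Model).** A network is a directed graph $G=(V,E)$ in which each edge $e$ is independently *live* with probability $p_e$. We write $S\to t$ if a live path leads from the node set $S$ to $t$. Seeding $S$ eventually activates all such $t$, and $\sigma(S)$ is their expected number. The diffusion advances one edge per round. Any node may be seeded, and seeding an active node has no effect.

**Definition 2 (Full Adoption).** After each seed the diffusion terminates, and the policy sees all active nodes and the states of their out-edges. Let $\mathrm{OPT}_F(G,k)$ be the optimum with $k$ seeds, and let $\mathrm{OPT}_N(G,k)=\max_{|S|\le k}\sigma(S)$. The reciprocal of the adaptivity gap is
$$\gamma=\inf_{G,k}\ \mathrm{OPT}_N(G,k)/\mathrm{OPT}_F(G,k).$$

**Definition 3 (Limited Observation).** A set $E^*\subseteq E$ is given. After each seed the diffusion terminates. The policy learns which edges of $E^*$ have an active tail, and their states, and nothing else. The optimum is denoted by $\mathrm{OPT}_L$.

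**Remark 1.** This formalizes [3, Example 1]. The active set has to be hidden, since showing it would make the model equivalent to Full Adoption. Clearly $\mathrm{OPT}_N\le\mathrm{OPT}_L\le\mathrm{OPT}_F$.

### 3.2 Greedy Policy and Regret Ratio

**Definition 4 ($(k,d)$-model [3]).** The policy repeats $k$ times: seed one node, then watch the whole diffusion for $d$ rounds. The diffusion then runs to termination. A *status* $U$ consists of the active nodes and the observed edge states. The *gain* $\Delta(v\mid U)$ is the expected increase in final influence caused by seeding $v$ at $U$, with no later seeds. Greedy always selects a node of largest gain.

**Definition 5 (Regret Ratio [3]).** Let $U_\infty$ be the random status reached from $U$ when the diffusion terminates. Put
$$\alpha(U)=\frac{\mathbb E\,[\max_v\Delta(v\mid U_\infty)]}{\max_v\Delta(v\mid U)},$$
with $0/0=1$. The regret ratio of an instance is the maximum of $\alpha(U)$ over the statuses that greedy can encounter.

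### 3.3 Poisson Value and Known Results

**Definition 6 (Poisson Value).** For $x\in\mathbb R_{\ge0}^V$, let $S_x$ contain each node $v$ independently with probability $1-e^{-x_v}$. Write $R_t=\{v:v\to t\}$ and $x(R)=\sum_{v\in R}x_v$. Define
$$P_G(x)=\mathbb E\,\sigma(S_x)=\sum_{t\in V}\mathbb E\big[1-e^{-x(R_t)}\big],\qquad P^*(G,b)=\max_{x(V)\le b}P_G(x),$$
and $\gamma_P=\inf_{G,k}P^*(G,k)/\mathrm{OPT}_F(G,k)$.

Both $P_G$ and $P^*(G,\cdot)$ are concave and nondecreasing, and vanish at zero.

**Lemma 1 (Known Results).**

1. [4, Theorem 4] $\gamma\le(3-\sqrt5)/2<0.382$.
2. [3, Theorem 1] In the $(k,d)$-model, greedy has ratio at least $1-e^{-1/\alpha}$ on instances with regret ratio at most $\alpha$.
3. [12] For every constant $K$, given a set system and an integer $s$, it is NP-hard to distinguish whether the universe has a cover by $s$ sets (YES) or no cover by $Ks$ sets (NO).

## 4 Limits of Efficient and Greedy Policies

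### 4.1 Problem Statement

**Problem 1.** What is the best ratio to $\mathrm{OPT}_L$ that a randomized polynomial-time policy can guarantee in expectation?

**Problem 2.** Let $\rho_d(\alpha)$ be the infimum of the ratio of greedy over all $(k,d)$-instances with regret ratio at most $\alpha$, where $k$ is arbitrary. How far above $1-e^{-1/\alpha}$ can $\rho_d(\alpha)$ be?

### 4.2 Main Results

**Theorem 1.** *Fix $\varepsilon>0$ and consider limited observation.*

*(a) A randomized polynomial-time non-adaptive policy has expected influence at least $(\gamma-\varepsilon)\mathrm{OPT}_L$.*

*(b) Given an instance and a number $A\ge1$, it is NP-hard to distinguish $\mathrm{OPT}_L\ge A$ from $\mathrm{OPT}_L\le(\gamma+\varepsilon)A$. No polynomial-time policy has ratio $\gamma+\varepsilon$ unless NP ⊆ BPP.*

**Remark 2.** Under limited observation every seed is chosen after termination, where waiting gains nothing and the regret ratio is 1. The guarantee of [3] therefore has no efficient counterpart in this model, unless NP ⊆ BPP. Under the same assumption, a constant ratio is achievable if and only if the full-adoption adaptivity gap is bounded.

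**Theorem 2.** *For every finite $d\ge1$:*

*(a) As $\alpha\downarrow1$, with an absolute implied constant,*
$$0\le\rho_d(\alpha)-(1-e^{-1/\alpha})=O\!\left(\frac{(\alpha-1)^2}{\ln(1/(\alpha-1))}\right).$$

*(b) $\rho_d(5)<0.35$.*

**Remark 3.** In [3], the case $d=1$ is identified with Myopic feedback. The model of [5], [6] reveals only the out-edges of seeds, whereas with $d=1$ older cascades remain visible. Part (b) shows that the difference matters, because the guarantee $0.393$ of [6] fails for $d=1$. The value $0.35$ is also below the bound $0.382$ known for non-adaptive policies against Full Adoption.

### 4.3 Proof of Theorem 1

We prove both parts with $\gamma_P$ in place of $\gamma$, and then show that the two constants agree.

**Lemma 2.** *A non-adaptive policy running in time polynomial in the input size and $1/\varepsilon$ has expected influence at least $P^*(G,k)-\varepsilon$. In particular, $\gamma\ge\gamma_P$.*

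*Proof.* See the supplementary material. ∎

For the hardness, we attach sensors to a network in which feedback is valuable. Every cost-effective seed also floods the sensors with noise. A noise source can be silenced by activating it in advance, but silencing all of them requires a set cover.

Choose a network $H$ with $h$ nodes and a budget $b$ such that
$$P^*(H,b)<(\gamma_P+\varepsilon/2)\mu,\qquad \mu=\mathrm{OPT}_F(H,b)\ge1.$$
By continuity, its probabilities may be taken rational. Let $\pi_H$ be an optimal deterministic Full Adoption policy. After each cascade, what remains is the subnetwork of inactive nodes. So we may assume that $\pi_H$ uses only the active set and the remaining budget, and that it selects only inactive nodes, stopping if there are none.

Let $K\ge3$ be a large constant multiple of $b$. In this subsection, implied constants depend only on $H$ and $b$. Take an instance of Lemma 1(3) with $u$ elements, each belonging to some set. Replacing it by $K$ disjoint copies, we may assume $s\ge K$. Put
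$$k=Ks,\qquad N=K(K-2)s/b,\qquad M=(Ku)^2(Nh)^4.$$

**Definition 7 (Jammed Network).** The budget is $k$, and the network has six parts.

- **Core.** There are $N$ disjoint copies of $H$.
- **Controls.** For each set of at most $K^2$ core nodes there are $k$ controls. Each has an edge of probability $1/K$ to every node of that set.
- **Noise.** For each control $c$, core node $w$ and element $j$, there is a pool $Z(c,w,j)$ of $M$ nodes. Each receives an edge of probability $1/2$ from $c$.
- **Set nodes.** For each set $X$ of the system, one node has edges of probability 1 to all nodes of all pools $Z(\cdot,\cdot,j)$ with $j\in X$.
- **Sensors.** The *inputs* of a core node $w$ are $w$ itself and all nodes of the pools $Z(\cdot,w,\cdot)$. Let $Q$ be their number. There are $3QKNh$ sensors of $w$, each receiving an edge of probability $1/Q$ from every input of $w$. Each sensor has an edge of probability 1 to a private sink. These last edges form $E^*$.
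- **Followers.** Let $n_0$ count the nodes above. Each core node has edges of probability 1 to $W=K(n_0+k)$ private followers.

The construction takes polynomial time. Let $Y$ be the final number of active core nodes. For any $k$ seeds,
$$WY\le\text{influence}\le W(Y+1/K).\tag{1}$$

We first bound $\mathbb EY$ with and without knowledge of the core.

**Lemma 3.** *A policy that sees the active core nodes can achieve $\mathbb EY\ge N\mu(1-O(1/K))$ by seeding $k-s$ controls.*

*Proof.* Run $\pi_H$ in every copy. At each step, choose $K^2$ unfinished copies, or all of them if fewer remain. Seed an unused control attached to the nodes that $\pi_H$ requests next in these copies. Each request succeeds independently with probability $1/K$. A failed request leaves its copy unchanged.

Suppose at least $K^2$ copies are unfinished at the end. Then $(K-1)sK^2$ requests were made, and at most $Nb=K(K-2)s$ succeeded. The corresponding binomial variable has mean $K(K-1)s$ and variance at most $K^2s$. By Chebyshev's inequality, this event has probability at most $1/s\le1/K$.

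The expected number of unfinished copies is thus at most $K^2+N/K=O(N/K)$. A finished copy has exactly the outcome of $\pi_H$, and an unfinished copy loses at most $h$ nodes. ∎

Let $\omega_i$ record the states of the edges inside copy $i$ and of the control edges entering it. The components of $\omega=(\omega_1,\dots,\omega_N)$ are independent, and $Y$ is determined by $\omega$ and the seeds. Call a seeding rule *blind* if each choice depends only on randomness independent of $\omega$ and on the $\omega_i$ of copies that already contain a seed.

**Lemma 4.** *Every blind rule with $k$ seeds has $\mathbb EY\le N\mu(\gamma_P+\varepsilon/2+O(1/K))$.*

*Proof.* Condition on the rule's randomness, its seeds, and the $\omega_i$ of all copies containing a seed. These copies contribute at most $kh=O(N/K)$. The other $\omega_i$ were never consulted and keep their original distribution.

Put $\lambda=-\ln(1-1/K)\le1/(K-1)$. In an unconsulted copy, a node $v$ adjacent to $m_v$ seeded controls is activated directly by one of them with probability $1-e^{-\lambda m_v}$, independently of the other nodes. The copy therefore contributes $P_H((\lambda m_v)_v)$. Since $\sum_vm_v\le K^2k$, concavity bounds the total from these copies by
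$$NP^*\!\left(H,\frac{\lambda K^2k}{N}\right)\le\frac{K^2}{(K-1)(K-2)}\,NP^*(H,b).\qquad∎$$

The next two lemmas show that the set system decides which bound applies.

**Lemma 5.** *In the YES case, some limited observation policy has $\mathbb EY\ge N\mu(1-O(1/K))$.*

*Proof.* Seed the set nodes of a cover of size $s$. All noise nodes are now active, and no core node is.

Call a sensor of $w$ *good* if its edge from $w$ is live and all its other in-edges are dead. This has probability $\frac1Q(1-\frac1Q)^{Q-1}\ge\frac1{3Q}$. Hence every core node has a good sensor, except with probability at most $Nh\,e^{-KNh}\le1/K$.

On that event, a core node becomes active in a later step exactly when one of its sensors becomes active in that step. The policy can therefore follow Lemma 3. The exceptional event costs at most $Nh/K$. ∎

**Lemma 6.** *In the NO case, every limited observation policy has $\mathbb EY\le N\mu(\gamma_P+\varepsilon/2+O(1/K))$.*

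*Proof.* **Step 1: counts.** Suppose $r$ inputs of $w$ become active during a step. Each inactive sensor of $w$ then becomes active independently with probability $1-(1-1/Q)^r$, unless it is itself the seed. Sensors affect only their sinks. So a policy that is told these counts, for every $w$ and every step, can simulate its observations with private randomness.

It therefore suffices to bound a deterministic policy that sees the counts. Extend it arbitrarily to impossible count histories.

**Step 2: a blind experiment.** Run the same policy in a *muted* experiment. Whenever it seeds a control, the displayed counts omit the newly activated core nodes. All other steps display the true counts.

The display now depends on $\omega$ only when a core node is seeded, and then only through the $\omega_i$ of that copy. The muted rule is thus blind, with the noise edges as its randomness. Let $\mathbb E'$ denote expectation in this experiment.

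**Step 3: coupling.** A seed *touches* element $j$ if it is a set node whose set contains $j$, or a node of a pool $Z(\cdot,\cdot,j)$. The elements touched by one seed lie in a single set of the system. In the NO case, any $k$ seeds therefore leave some element untouched. Let $J$ be the least such element.

Fix $j$. Also fix $\omega$ and the states of all edges entering pools of elements other than $j$. Run both experiments, stopping a run if it is about to touch $j$. While the displayed histories agree, the runs select the same seed. If that seed is not a previously unused control, the displays agree again.

Suppose it is an unused control $c$. The true and muted counts for $w$ are
$$a_w+B_w+\xi_w\qquad\text{and}\qquad a_w+B'_w.$$
Here $a_w$ is the common contribution of the other elements, and $\xi_w\in\{0,1\}$ indicates that $w$ is newly active. The terms $B_w$ and $B'_w$ come from $Z(c,w,j)$. Since $j$ is untouched, this pool was entirely inactive. In each experiment these terms are therefore $\mathrm{Bin}(M,1/2)$ variables, independent over $w$ and of the past.

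By unimodality, the total variation distance between this binomial distribution and its shift by one equals its largest point probability, which is at most $M^{-1/2}$. We can thus couple the displays to differ with probability at most $\sum_w\xi_wM^{-1/2}$. Each core node is activated at most once, so the runs ever differ with probability at most $NhM^{-1/2}$.

If the runs agree, they give the same value to $Y\mathbf 1_{J=j}$, which lies in $[0,Nh]$. Hence
$$\mathbb E[Y\mathbf 1_{J=j}]\le\mathbb E'[Y\mathbf 1_{J=j}]+(Nh)^2M^{-1/2}.$$
Summing over the $u$ elements gives $\mathbb EY\le\mathbb E'Y+1/K$. Lemma 4 finishes the proof. ∎

We can now prove Theorem 1. Put $A=WN\mu(1-C/K)$, where the integer $C$ exceeds the implied constants in Lemmas 3 and 5. For large $K$, Eq. (1) and Lemmas 5 and 6 give
$$\text{YES: }\mathrm{OPT}_L\ge A,\qquad\text{NO: }\mathrm{OPT}_L\le(\gamma_P+\varepsilon)A.$$

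In a NO instance we have $\mathrm{OPT}_N\le(\gamma_P+\varepsilon)A$, while $\mathrm{OPT}_F\ge A$ by Lemma 3. Thus $\gamma\le\gamma_P+\varepsilon$ for every $\varepsilon$, and Lemma 2 yields $\gamma=\gamma_P$. Part (a) follows from Lemma 2, since $\mathrm{OPT}_F\ge\mathrm{OPT}_L\ge1$.

Finally, suppose a polynomial-time policy has ratio $\gamma+\varepsilon$. Apply the reduction with $\varepsilon/2$. The policy's value is at least $(\gamma+\varepsilon)A$ in the YES case and at most $(\gamma+\varepsilon/2)A$ in the NO case. Polynomially many simulations distinguish these values, so NP ⊆ BPP. ∎

### 4.4 Proof of Theorem 2

We lead greedy to seeds whose feedback arrives too late. Their cascades appear to make other seeds redundant, although they activate relatively little. The effect is measured by
$$\Lambda(y)=\int_y^1(1-y/r)^2\,dr=1-y^2+2y\ln y.$$
This function is strictly decreasing and strictly convex, with $\Lambda(0)=1$ and $\Lambda(1)=0$.

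**Definition 8 (Scan).** Consider a tree directed towards its root $t$, and a list $v_1,\dots,v_m$ of its nodes. The *scan* goes through the list. It seeds $v_j$ if no node on the path from $v_j$ to $t$ is active, and lets the diffusion terminate. Let $\beta_j$ be the probability that it seeds $v_j$, and let $f_j=\Pr[v_j\to t]$. Put $q=\Pr[\{v_1,\dots,v_m\}\to t]$. The *mass* of a prefix $S$ of the list is $y(S)=\Pr[S\to t]/q$.

**Lemma 7.** *For every $\eta>0$ there are a tree, a list, and a family of prefixes including the empty one, with the following properties.*

1. *The scan activates $t$ with probability $q$, and every $\beta_j$ is positive.*
2. *Every point of $[0,1]$ is within $\eta$ of the mass of a prefix in the family.*
3. *Every prefix $S$ in the family satisfies*
$$\sum_{v_j\notin S}\beta_jf_j=q(1-y(S)),\qquad\sum_j\beta_j\Pr[v_j\to t,\ S\not\to t]\le q\big(\Lambda(y(S))+\eta\big).$$

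*Proof.* See the supplementary material. ∎

**Lemma 8.** *Let $0<y_1<z<y_2\le1$, and let $\ell$ be the piecewise linear interpolation of $\Lambda$ at $0,y_1,y_2$. Suppose*
$$y_2\Lambda(y_1)<y_2-y_1,\qquad\theta:=\int_0^z\frac{dg}{\ell(g)}>1,\qquad\alpha>\max_{0\le g\le z}\frac{1-g}{\ell(g)}.\tag{2}$$
*Then $\rho_d(\alpha)\le z$ for every finite $d\ge1$.*

*Proof.* **Parameters.** The inequalities (2) are strict. For small $\eta$, we may therefore take the tree of Lemma 7 and move $y_1,y_2$ to the masses of prefixes $S_1\subset S_2$ in its family. We may also assume $\theta>1+\eta/\ell(z)$.

Write $\ell(g)=1-cg$ on $[0,y_1]$. For a large integer $k_1$, define $\kappa\in(0,1/c)$ by $(1-c\kappa)^{k_1}=\Lambda(y_1)$. Set
$$g_0=0,\qquad g_{i+1}=g_i+\kappa\ell(g_i),$$
so that $g_{k_1}=y_1$. Let the budget $k$ be the largest integer with $g_{k+1}\le z$. As $k_1\to\infty$, we have $\kappa\to0$, and $k\kappa\to\theta$ by Riemann sums. For large $k_1$, therefore, $k>k_1$ and
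$$\kappa\ell(g)>(\ell(g)+\eta)/k\qquad(0\le g\le z).\tag{3}$$

**Network.** Take $N$ copies of the tree, and give each root $N$ private followers. All edges outside the trees have probability 1. Arrange the copies in a grid of *cells*.

- Row $i$, for $1\le i\le k_1$, has weight $(g_i-g_{i-1})/y_1$.
- Column $i$, for $k_1<i\le k+1$, has weight $(g_i-g_{i-1})/(y_2-y_1)$. One more column brings the total column weight to 1.
- A cell contains $N$ times the product of its two weights many copies, up to rounding.

Now add two kinds of nodes.

- **Lures.** Lure $i$, for $1\le i\le k+1$, is the first node of a private path with $kd+1$ edges. If $i\le k_1$, the last node of the path points to $S_1$ in every copy of row $i$. Otherwise it points to $S_2$ in every copy of column $i$.
- **Controls.** For each cell $C$ and each $j$, choose at most $\beta_j|C|/k$ copies in $C$. For every such collection of choices, add $k$ controls, each pointing to $v_j$ in the copies chosen for $j$.

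We let $N\to\infty$ with everything else fixed, and measure influence in units of $N^2q$. Nodes other than followers contribute $o(1)$ in any run. A seed inside a tree, or at a follower, has gain $o(1)$.

**Greedy selects lures $1,\dots,k$ in order.** Suppose it has selected the first $i$ lures, where $0\le i\le k$. The long paths ensure that nothing has been observed in any tree. Each copy is due to receive a prefix, and the average mass of these prefixes is $g_i+o(1)$. The masses present lie in $\{0,y_1\}$ or in $\{y_1,y_2\}$. Their average $\Lambda$-value is therefore $\ell(g_i)+o(1)$. Up to $o(1)$, the gains are as follows.

- Lure $i+1$ has gain $\kappa\ell(g_i)$.
- A control has gain at most $(\ell(g_i)+\eta)/k$, by a union bound and Lemma 7(3). This is smaller by Eq. (3).
- A later lure $i'$ of the same kind (row or column) as lure $i+1$ has gain $\kappa\ell(g_{i'-1})<\kappa\ell(g_i)$.
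- If $i<k_1<i'$, lure $i'$ has gain
$$\kappa\ell(g_{i'-1})\frac{y_2-g_i}{y_2-y_1}\le\kappa\Lambda(y_1)\frac{y_2-g_i}{y_2-y_1}<\kappa\ell(g_i).$$

In the last inequality both sides are affine in $g_i\in[0,y_1)$. They agree at $y_1$, and the inequality is strict at 0 by Eq. (2).

An unused lure has strictly larger gain than the other nodes of its path, and the nodes of a used path have gain zero. For large $N$, lure $i+1$ is thus the unique maximizer. Greedy obtains $g_k+o(1)\le z+o(1)$.

**Regret ratio.** From the same status, let the diffusion terminate. Now $v_j$ newly activates its root with probability zero if it lies in the prefix already received, and with probability at most $f_j$ otherwise. By Lemma 7(3), every control has gain at most $(1-g_i)/k+o(1)$, whatever the outcome.

Up to $o(1)$, the new gain of a lure is an average of $N$ independent bounded terms, and its mean is the gain before waiting. The number of lures is fixed, so these gains concentrate simultaneously. Since $k\kappa>1$,
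$$\alpha(U)\le\frac{\max\{(1-g_i)/k,\ \kappa\ell(g_i)\}}{\kappa\ell(g_i)}+o(1)<\alpha$$
for large $N$.

**A better policy.** In every cell $C$, form $k$ disjoint blocks of $\lfloor(1-\eta)|C|/k\rfloor$ copies, numbered $1,\dots,k$. Let $D$ be the height of the tree plus one. At step $r$, perform item $j$ of the scan in block $r-jD$ of every cell, for all $j$ for which that block exists. Successive items in one copy are $D$ steps apart, so the feedback needed by the scan arrives in time.

By the law of large numbers, with probability $1-o(1)$ no block requests any $v_j$ in more than $\beta_j|C|/k$ copies. One unused control then carries out each step. The first $k-mD$ blocks of each cell finish the scan. The optimum is consequently at least $(1-\eta)(1-mD/k)-o(1)$.

Let $N\to\infty$, then $k_1\to\infty$, and finally $\eta\to0$. ∎

For Theorem 2(a), take $y_1=y$ and $y_2=1$. The first condition in Eq. (2) holds because $\Lambda(y)<1-y$. Put
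$$a(y)=\frac{1-y}{\Lambda(y)},\qquad\tau(y)=\int_0^y\frac{dg}{\ell(g)}=\frac{y\ln(1/\Lambda(y))}{1-\Lambda(y)}\ge y.$$
The ratio $(1-g)/\ell(g)$ rises from 1 to $a(y)$ on $[0,y]$ and then stays constant. Hence $\theta=\tau(y)+a(y)\ln\frac{1-y}{1-z}$. Whenever $\tau(y)\le1$ and $\alpha>a(y)$, Lemma 8 gives
$$\rho_d(\alpha)\le1-(1-y)\,e^{-(1-\tau(y))/a(y)}.\tag{4}$$

The function $a$ increases strictly and continuously from 1. For $\alpha$ near 1, choose $y$ with $a(y)=\alpha$. Eq. (4) remains valid by approaching $y$ from below. Using $\tau(y)\ge y$,
$$\rho_d(\alpha)-(1-e^{-1/\alpha})\le1-(1-y)(1+y/\alpha)\le y(\alpha-1)+y^2.$$
As $y\downarrow0$ we have $\alpha-1\sim2y\ln(1/y)$, so $y\sim(\alpha-1)/(2\ln\frac1{\alpha-1})$. Together with Lemma 1(2), this proves (a).

For (b), take $y_1=0.15$ and $y_2=0.35$. Then $\Lambda(y_1)=0.4083\ldots$ and $\Lambda(y_2)=0.1426\ldots$, and
$$y_2\Lambda(y_1)<0.143<y_2-y_1,\qquad\int_0^{0.35}\frac{dg}{\ell(g)}>0.227+0.791>1.$$
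The ratio $(1-g)/\ell(g)$ attains its maximum at a breakpoint and is below $4.6$. Lemma 8 thus applies with $\alpha=5$ and some $z<0.35$. ∎

## 5 Numerical Bounds

The following bounds on $\rho_d(\alpha)$ hold for every finite $d$. Lower bounds are rounded down and upper bounds are rounded up.

| $\alpha$ | Lower bound [3] | Upper bound | Source of upper bound |
|---|---|---|---|
| 1.1 | 0.597 | 0.598 | Eq. (4), $y=0.011$ |
| 1.5 | 0.486 | 0.496 | Eq. (4), $y=0.07$ |
| 2 | 0.393 | 0.423 | Eq. (4), $y=0.139$ |
| 5 | 0.181 | 0.350 | Theorem 2(b) |

## 6 Future Work

**Few Monitored Edges.** Our reduction monitors polynomially many edges. It does not determine the threshold when $|E^*|$ is constant.

**Delayed Feedback.** Theorem 2 does not give $\rho_d(\alpha)$ exactly for $\alpha>1$. It also concerns only greedy, so another efficient policy may do better in the $(k,d)$-model.

## 7 Conclusion

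For finite delays, the regret-ratio guarantee is nearly sharp when the regret ratio is small, and greedy can fall below $0.35$ when it is larger. Under limited observation, unless NP ⊆ BPP, no efficient policy has a better worst-case ratio than the threshold reached by ignoring all feedback. That threshold is the reciprocal of the full-adoption adaptivity gap.

## References

[1] D. Kempe, J. Kleinberg, and É. Tardos, "Maximizing the spread of influence through a social network," *KDD*, 2003.

[2] D. Golovin and A. Krause, "Adaptive submodularity: Theory and applications in active learning and stochastic optimization," *JAIR*, vol. 42, 2011.

[3] G. Tong and R. Wang, "On adaptive influence maximization under general feedback models," arXiv:1902.00192.

[4] G. de Azevedo and U. Hennebelle, "Adaptivity gaps for influence maximization: Percolation and depletion," arXiv:2611.39973.

[5] B. Peng and W. Chen, "Adaptive influence maximization with myopic feedback," *NeurIPS*, 2019.

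[6] G. D'Angelo, D. Poddar, and C. Vinci, "Improved approximation factor for adaptive influence maximization via simple greedy strategies," arXiv:2007.09065.

[7] J. Yuan and S. Tang, "No time to observe: Adaptive influence maximization with partial feedback," arXiv:1609.00427.

[8] W. Chen and B. Peng, "On adaptivity gaps of influence maximization under the independent cascade model with full-adoption feedback," *ISAAC*, 2019.

[9] G. D'Angelo, D. Poddar, and C. Vinci, "Better bounds on the adaptivity gap of influence maximization under full-adoption feedback," arXiv:2006.15374.

[10] S. Dughmi, T. Roughgarden, and Q. Yan, "From convex optimization to randomized mechanisms: Toward optimal combinatorial auctions," *STOC*, 2011.

[11] W. Chen, B. Peng, G. Schoenebeck, and B. Tao, "Adaptive greedy versus non-adaptive greedy for influence maximization," *AAAI*, 2020.

[12] M. Bellare, S. Goldwasser, C. Lund, and A. Russell, "Efficient probabilistically checkable proofs and applications to approximation," *STOC*, 1993.

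## Supplementary Material: Missing Proofs

### Proof of Lemma 2

Let $n=|V|\ge k$ and $\delta=\varepsilon/(n+3)$. Sample $O(n^2\delta^{-2}(n+\ln(1/\delta)))$ live-edge graphs, and let $\hat\sigma$ be the empirical influence. By Hoeffding's inequality and a union bound, with probability at least $1-\delta$ we have $|\hat\sigma(S)-\sigma(S)|\le\delta$ for all $2^n$ sets $S$. Then $\hat P(x)=\mathbb E\,\hat\sigma(S_x)$ is within $\delta$ of $P_G(x)$ for every $x$.

The function $\hat P$ is given explicitly by the formula in Definition 6, averaged over the samples. It is concave, and its partial derivatives lie in $[0,n]$. Projected gradient ascent finds, in polynomial time, a point $x\ge0$ with $x(V)=k$ whose value is within $\delta$ of the maximum.

Draw $k$ seeds independently from the distribution $x/k$. They miss a given set $R$ with probability $(1-x(R)/k)^k\le e^{-x(R)}$, so their expected influence is at least $P_G(x)$. Including the failure event, the policy obtains at least $P^*(G,k)-3\delta-n\delta=P^*(G,k)-\varepsilon$. ∎

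### Proof of Lemma 7

For a large integer $L$, take the complete binary tree of height $L^2$ with all edge probabilities $1/2$. List the nodes of depth at least $L$, deepest first. The family consists of the empty prefix and the sets $T_J$ of nodes of depth at least $J$, for $L\le J\le L^2$.

**The scan.** Suppose $v_j$ is the first listed node with a live path to $t$. No earlier listed node can activate a node of that path. So the scan seeds $v_j$, and this seed activates $t$. Whenever the scan seeds $v_j$, the edges of its path are still unexamined. Therefore
$$\beta_jf_j=\Pr[v_j\text{ is the first listed node with }v_j\to t].\tag{5}$$
Also $\beta_j>0$, since every listed node is seeded when all edges are dead. This proves (1), the identity in (3), and the inequality in (3) for the empty prefix.

**Masses.** Let $q_n$ be the probability that some node of depth $n$ has a live path to the root of such a tree. Then $q=q_L$ and $y(T_J)=q_J/q_L$. We have $q_0=1$ and
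$$q_{n+1}=1-(1-q_n/2)^2=q_n(1-q_n/4),\qquad\frac1{q_{n+1}}-\frac1{q_n}=\frac1{4-q_n}.$$
This gives the classical estimate $1/q_n=n/4+o(n)$ for critical branching. The masses run from $q_{L^2}/q_L=o(1)$ to 1, with gaps at most $q_L/4=o(1)$. This proves (2).

**The inequality.** Nodes of $T_J$ contribute zero. Let $v_j$ have depth $n<J$. Given that its path is live, $T_J\not\to t$ requires that none of the $n$ side branches transmits to the path. These branches are independent, so
$$\Pr[T_J\not\to t\mid v_j\to t]\le\prod_{r=1}^n\Big(1-\frac{q_{J-r}}2\Big)\le\prod_{r=1}^n\Big(1-\frac{q_{J-r}}4\Big)^2=\Big(\frac{q_J}{q_{J-n}}\Big)^2.$$
The estimate for $1/q_n$ gives $1/q_{J-n}+1/q_n-1/q_J=o(J)$, uniformly in $0\le n\le J$. Hence $q_J/q_{J-n}=1-q_J/q_n+o(1)$ uniformly as $L\to\infty$.

By Eq. (5), the terms $\beta_jf_j$ at depth $n$ sum to $q_n-q_{n+1}$. Thus
$$\frac1q\sum_j\beta_j\Pr[v_j\to t,\ T_J\not\to t]\le\sum_{n=L}^{J-1}\frac{q_n-q_{n+1}}{q_L}\Big(1-\frac{q_J}{q_n}\Big)^2+o(1).$$
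The sum on the right is a Riemann sum for $\Lambda(q_J/q_L)$. Its integrand is monotone with values in $[0,1]$, so the error is at most the mesh, which is at most $q_L/4$. Taking $L$ large proves (3). ∎
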